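# A CONVERSE TO TIKHONOV REGULARIZATION FOR CONVEX EXTREMAL PROBLEMS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R$ be an arbitrary subset of a separable Banach space $X$. Consider all convex 1-Lipschitz functionals that have a unique minimizer, known to lie in $R$. We prove that this class has a regularizing algorithm if and only if $R$ is covered by countably many weakly compact sets. In that case the least-norm method in a suitable $E$-space embedded in $X$ is such an algorithm. The same condition is necessary and sufficient for the existence of a convergent first-order method with exact information, and even for Borel dependence of the minimizer on the functional. For Lipschitz functionals on a complete separable metric space, with no convexity, the condition is that $R$ be covered by countably many compact sets.

**1.** Let $M$ be a closed convex subset of a real Banach space $X$, and let $\Omega_0$ be the solution set of the problem

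$$F_0=\min_{x\in M}F(x). \tag{1}$$

A minimizing sequence need not approach $\Omega_0$, and the classical remedies use a priori information about the solution. Tikhonov ⁽¹⁾ requires it to lie in the domain of a stabilizing functional with compact sublevel sets. Sholokhovich ⁽²⁾ takes the element of least norm among the nearly optimal points. He shows that this method converges for all quasiconvex lower semicontinuous $F$ exactly when the space is an $E$-space. Present-day variational methods likewise assume compactness in some topology; see the survey ⁽³⁾.

These results concern particular methods. They leave open whether an algorithm of another kind could succeed with less information about the solution. We show that, for convex problems in a separable space, it cannot. The set of solutions that any given algorithm reliably recovers lies in an $E$-space continuously embedded in $X$, and the method of ⁽²⁾ in that space recovers them all. Repeated passages to the limit do not change this conclusion.

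The closest earlier results concern linear equations. Vinokurov ⁽⁴⁾ connected regularizability with the first Baire class. By ⁽⁵˒⁶⁾, all injective bounded operators on a separable Banach space have regularizable inverses exactly when the space is quasi-reflexive. Non-Borel phenomena caused by nonreflexivity appear in ⁽⁷⁾, and repeated limits as a measure of difficulty in ⁽⁸⁾.

For analytic sets, coverings by compact or other closed sets are governed by the dichotomies in ⁽⁹˒¹⁰⁾. The set on which an algorithm succeeds is not known in advance to be analytic, so we must treat arbitrary sets. Our proof builds trees in $X^{**}$. It borrows Steel's ordinal labels and their relabelling ⁽¹¹⁾, and the use of the Lindelöf property in Scheepers's proof of Telgársky's theorem on the Menger game ⁽¹²⁾. The sufficiency of our condition is assembled from known results; the new part is its necessity.

**2.** Unless otherwise stated, $X$ is separable. A map into $X$ is then Borel if and only if its composition with every $g\in X^*$ is Borel. Hence a pointwise weak limit of a sequence of Borel maps is Borel. Borel sets are always taken in the topology of the domain itself.

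An **$E$-space** is a reflexive, strictly convex Banach space in which weak convergence of a sequence, together with convergence of the norms to the norm of the limit, implies strong convergence ⁽¹³⁾. A Banach space $E$ is **embedded** in $X$ if it is a linear subspace of $X$ and the inclusion is continuous. A functional is **quasiconvex** if its sublevel sets are convex.

For $R\subset M$, let $\mathcal F(R)$ be the set of convex functionals $F:X\to\mathbb R$ with Lipschitz constant at most 1 for which (1) has exactly one solution $x_F$, and $x_F\in R$. We give $\mathcal F(R)$ the topology of uniform convergence and write $\|F-G\|_\infty=\sup_X|F-G|$.

A **regularizing algorithm** for $\mathcal F(R)$ is any rule that assigns a point $\mathcal A(\widetilde F,\delta)$ to a functional $\widetilde F$ and a number $\delta>0$, so that for each $F\in\mathcal F(R)$

$$\sup\{\|\mathcal A(\widetilde F,\delta)-x_F\|:\ \|\widetilde F-F\|_\infty\le\delta\}\to0\qquad(\delta\to0).$$

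A **first-order method** chooses trial points $y_1,y_2,\dots$. At $y_k$ it receives the exact value $F(y_k)$ and a subgradient $f_k\in\partial F(y_k)$. From the first $k$ answers it forms, by an arbitrary deterministic rule, an approximation $x_k$ and the next point $y_{k+1}$. It **converges on** $\mathcal F(R)$ if $\|x_k-x_F\|\to0$ for every $F\in\mathcal F(R)$ and every choice of subgradients.

A **polyhedron** is an intersection of finitely many closed half-spaces. In any space of sequences below, the basic neighborhoods of a sequence consist of all sequences that share a given initial segment with it. Let $\mathcal S(R)$ be the space of sequences $C=(C_n)$ of polyhedra whose intersection is a single point $x_C\in R$. These are the countable systems of linear inequalities whose only solution in $X$ belongs to $R$.

**3.** Let $E$ be an $E$-space embedded in $X$. Given $\widetilde F$ and $\delta$, the least-norm method chooses $x_\delta\in\Omega_\delta$ such that

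$$\|x_\delta\|_E\le\inf_{x\in\Omega_\delta}\|x\|_E+\delta,\qquad 
\Omega_\delta=\{x\in M\cap E:\ \widetilde F(x)\le\inf_M\widetilde F+2\delta\}. \tag{2}$$

**Theorem 1.** *Let $X$ be a separable Banach space, $M\subset X$ a closed convex set, and $R$ any nonempty subset of $M$. The following are equivalent:*

*a) $\mathcal F(R)$ has a regularizing algorithm;*

*b) some first-order method converges on $\mathcal F(R)$;*

*c) the map $F\mapsto x_F$ is Borel on $\mathcal F(R)$;*

*d) $R$ is covered by countably many weakly compact subsets of $X$;*

*e) $R$ is contained in an $E$-space $E$ embedded in $X$.*

*In case e), let $F$ be any quasiconvex lower semicontinuous functional with $\Omega_0\cap E\ne\varnothing$, and let $\|\widetilde F-F\|_\infty\le\delta$. Then, as $\delta\to0$, the points (2) converge in $E$ to the element of least $E$-norm in $\Omega_0\cap E$.*

Condition c) covers every scheme built from continuous or regularizable maps by countably many successive weak or strong limits. Whenever such a scheme solves all problems in $\mathcal F(R)$, the single limit in (2) does so too.

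The main step is the following statement about linear inequalities.

**Theorem 2.** *Let $R$ be any subset of a separable Banach space. If $C\mapsto x_C$ is Borel on $\mathcal S(R)$, then $R$ is covered by countably many weakly compact sets.*

Without convexity, Tikhonov's compactness assumption is itself necessary. In the next theorem, regularizing algorithms are defined as above, with the metric in place of the norm.

**Theorem 3.** *Let $R$ be any nonempty subset of a complete separable metric space $Z$. For the class of all 1-Lipschitz functionals on $Z$ that have a unique minimizer, lying in $R$, the following are equivalent:*

*a) there is a regularizing algorithm;*

*b) the minimizer is a Borel function of the functional, in the topology of uniform convergence;*

*c) $R$ is covered by countably many compact subsets of $Z$.*

**4.** We first prove that d) implies the other conditions of Theorem 1.

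*d) ⇒ e).* Let $R\subset\bigcup K_j$ with $K_j$ weakly compact. Choose $t_j>0$ so that $t_jK_j$ lies in the ball of radius $1/j$. Then $\{0\}\cup\bigcup t_jK_j$ is weakly compact. By the theorem of Davis, Figiel, Johnson and Pełczyński ⁽¹⁴⁾, every weakly compact set lies in an embedded reflexive space. By Troyanski's theorem ⁽¹⁵⁾, every reflexive space has an equivalent locally uniformly convex norm. With that norm it is an $E$-space, and it contains $R$.

The next lemma is the convergence principle underlying ⁽²⁾.

**Lemma 1.** *Let $E$ be an embedded $E$-space, $F$ a quasiconvex lower semicontinuous functional, and $x_0$ the element of least $E$-norm in $\Omega_0\cap E\neq\varnothing$. If $x_n\in M\cap E$, $F(x_n)\to F_0$ and $\limsup\|x_n\|_E\le\|x_0\|_E$, then $\|x_n-x_0\|_E\to0$.*

**Proof.** The sublevel sets of $F$ in $M\cap E$ are closed and convex in $E$, hence weakly closed. So every weak limit of a subsequence lies in $\Omega_0\cap E$ and has norm at most $\|x_0\|_E$. By strict convexity it equals $x_0$. By reflexivity $x_n\to x_0$ weakly, and therefore $\|x_n\|_E\to\|x_0\|_E$. Strong convergence follows. ∎

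*e) ⇒ a).* If $\|\widetilde F-F\|_\infty\le\delta$, then $\Omega_0\cap E\subset\Omega_\delta\subset\{F\le F_0+4\delta\}$. Lemma 1 now gives a) and the last assertion of Theorem 1.

*e) ⇒ b).* We use Kelley's cutting planes ⁽¹⁶⁾ with a stabilizer. Fix $\tau>0$ and $y_1\in M\cap E$, and put

$$\ell_k(y)=\max_{j\le k}\,[F(y_j)+f_j(y-y_j)].$$

Let $y_{k+1}$ minimize $\ell_k+\tau\|\cdot\|_E^2$ on $M\cap E$. Put $\ell=\sup\ell_k\le F$, and let $y$ be the unique minimizer of $\ell+\tau\|\cdot\|_E^2$ on $M\cap E$. For $j\le k$,

$$\ell_j(y_{k+1})+\tau\|y_{k+1}\|_E^2\le\ell(y)+\tau\|y\|_E^2 .$$

Taking $j=1$ shows that $(y_k)$ is bounded in $E$. If a subsequence converges weakly to $y'$, then along it

$$\ell(y')+\tau\limsup\|y_k\|_E^2\le\ell(y)+\tau\|y\|_E^2 .$$

Hence $y'=y$ and the norms converge to $\|y\|_E$. Thus $y_k\to y$ in $E$, and

$$F(y_{k+1})-\ell_k(y_{k+1})\le2\|y_{k+1}-y_k\|\to0 .$$

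Stop when the left side is at most $\tau^2$, and put $x^\tau=y_{k+1}$. Then

$$F(x^\tau)+\tau\|x^\tau\|_E^2\le F_0+\tau\|x_F\|_E^2+\tau^2 .$$

Run this procedure for $\tau=1,\frac12,\frac13,\dots$, always reporting the most recent $x^\tau$. By Lemma 1 the method converges.

*a) ⇒ c).* For $g\in X^*$, the functions

$$\varphi_n(F)=\sup\{g(\mathcal A(G,1/n)):\ G\in\mathcal F(R),\ \|G-F\|_\infty<1/n\}$$

are lower semicontinuous on $\mathcal F(R)$ and converge pointwise to $g(x_F)$.

**5.** Assuming Theorem 2, we show that each of b) and c) implies d). Fix a positive integer $r$ and put $R_r=\{x\in R:\|x\|\le r\}$. It suffices to prove that $C\mapsto x_C$ is Borel on $\mathcal S(R_r)$. For $C\in\mathcal S(R_r)$ define

$$F_C(y)=\max\Big\{\|y\|-r,\ \sup_{m\ge1}2^{-m}\operatorname{dist}(y,C_m)\Big\}.$$

This functional is convex, 1-Lipschitz and nonnegative, and it vanishes exactly at $x_C$. So $F_C\in\mathcal F(R)$.

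Put $\varepsilon_n=4r2^{-n}$. We have $\operatorname{dist}(y,C_m)\le\|y\|+r$. Treating $\|y\|\le3r$ and $\|y\|\ge3r$ separately gives $2^{-m}\operatorname{dist}(y,C_m)\le\max\{\varepsilon_n,\|y\|-r\}$ for $m>n$. Therefore

$$\max\{F_C,\varepsilon_n\}\ \text{ depends only on }C_1,\dots,C_n. \tag{3}$$

In particular $C\mapsto F_C$ is continuous, which settles case c).

In case b), fix one element in each nonempty subset of $X^*$, and always answer with the chosen element of $\partial F_C(y)$. Let $O_k$ be the set of $C$ for which $y_1,\dots,y_k$ all differ from $x_C$, with $O_0=\mathcal S(R_r)$. Given $C\in O_k$, take $n$ with $\varepsilon_n<F_C(y_j)$ for all $j\le k$. If $C'$ has the same first $n$ terms as $C$, then by (3) $F_{C'}=F_C$ near each of these points. So the method receives the same first $k$ answers for $C'$.

Thus $O_k$ is open, and $x_k$ and $y_{k+1}$ are locally constant on it. On $O_k\setminus O_{k+1}$ we have $x_C=y_{k+1}$, and on $\bigcap O_k$ we have $x_C=\lim x_k$. Hence $C\mapsto x_C$ is Borel.

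**6.** Sections 6–9 prove Theorem 2. Suppose that $C\mapsto x_C$ is Borel but $R$ has no countable weakly compact cover. Passing to some $R_r$, we may assume that $\|x\|\le r$ on $R$.

We shall construct systems with one solution in $X$ and many further solutions in $X^{**}\setminus X$. The further solutions will prevent a Borel map from locating the true one.

Write $d(u)=\operatorname{dist}(u,X)$ for $u\in X^{**}$. Separability of $X$ gives the following property.

**(L)** Every family of weak* open subsets of $X^{**}$ has a countable subfamily that covers the same points of $X$.

Let $P$ be either $X^{**}\setminus X$ or a set $\{\Phi>0\}$, where $\Phi\in X^{***}$ vanishes on $X$. Call a finite set $S$, possibly empty, **admissible** if $S\subset P$ and $\operatorname{conv}S\cap X=\varnothing$. For admissible $S$, let $N(S)$ be the set of $u\in X^{**}$ for which $S\cup\{u\}$ is not admissible. Call a set **small** if it is covered by countably many weak* compact sets, each contained in some $N(S)$. Subsets and countable unions of small sets are small.

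**Lemma 2.** *One can choose $P$ and an admissible pair of distinct points $v_1,v_2$ of norm at most $r$ so that $R\cap V$ is not small for any weak\* neighborhood $V$ of $v_1$ or of $v_2$.*

**Proof.** We first choose $P$ so that $R$ is not small. If $P=X^{**}\setminus X$ works, take it. Otherwise note that for this $P$ we have $N(S)\subset X+\operatorname{span}S$. So there is a weak* compact set $K\subset X+L$, with $\dim L<\infty$, such that $R\cap K$ has no countable weakly compact cover.

Choose $\Phi_1,\dots,\Phi_m\in X^{***}$, vanishing on $X$, so that every $u\in X+L$ with all $\Phi_i(u)\le0$ lies in $X$. For $P=\{\Phi_i>0\}$, every $N(S)$ equals $\{\Phi_i\le0\}$. If $R$ were small for all $m$ choices, we could intersect the $m$ coverings with each other and with $K$. This would cover $R\cap K$ by countably many weak* compact subsets of $X$. Such sets are weakly compact, a contradiction. So one of these choices works.

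Let $W$ be the set of points of $X^{**}$ that have no weak* neighborhood $V$ with $R\cap V$ small. It is weak* closed and lies in the ball of radius $r$. By (L), $R\setminus W$ is small, so $R\cap W$ is not. Hence $W\not\subset N(\varnothing)$, and we take $v_1\in W\cap P$.

By (L) again, $X$ is covered by countably many weak* closed sets that omit $v_1$. For one of them, $H$, the weak* compact set $W\cap H$ is not small. Take $v_2\in(W\cap H)\setminus N(\{v_1\})$. ∎

**7.** Fix a dense sequence $(z_j)$ in $X$. To every finite sequence $u_1,\dots,u_n$ in $X^{**}$ assign, by recursion on $n$, a nonempty finite subset $\Gamma_n\supset\Gamma_{n-1}$ of the unit ball of $X^*$ such that

$$p_n(w):=\max_{f\in\Gamma_n}|w(f)|\ge\tfrac12\|w\|\quad\text{on }\operatorname{span}\{z_1,\dots,z_n,u_1,\dots,u_n\}. \tag{4}$$

Let $c_n$ be the minimum of $d$ on $\operatorname{conv}\{u_1,\dots,u_n\}$.

A **position** of length $n\ge2$ consists of points $u_1=v_1$, $u_2=v_2$, $u_3,\dots,u_n$ that form an admissible set, together with indices $\pi(j)<j$ for $3\le j\le n$. We require that, for $2\le j<n$,

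$$\|u_{j+1}\|<r+1,\qquad p_j(u_{j+1}-u_{\pi(j+1)})<2^{-j},\qquad d(u_{j+1})<c_j/j. \tag{5}$$

The numbers $c_j$ are positive and nonincreasing. We regard the indices as the nodes of a forest with roots 1 and 2, in which $\pi(j)$ is the parent of $j$. A **play** is an infinite sequence all of whose initial segments of length at least 2 are positions. A **branch** is an infinite sequence of nodes that starts at a root and passes at each step to a child.

Every position can be prolonged by a child of node 1. Indeed, Goldstine's theorem gives $z\in X$ with $\|z\|\le r$ and $p_n(z-u_1)<2^{-n}$. For small $t>0$, the point $u_{n+1}=(1-t)z+tu_1$ satisfies (5). Admissibility is preserved because, modulo $X$, this point is a positive multiple of $u_1$.

Suppose that $j$ is a descendant of $i$, and that all nodes after $i$ on the path from $i$ to $j$ exceed $n$. Summing (5) along the path gives

$$p_n(u_j-u_i)<2^{1-n}. \tag{6}$$

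With a play we associate the sets

$$C_n=\{z\in X:\ p_n(z-w)\le2^{1-n}\text{ for some }w\in\operatorname{conv}\{u_1,\dots,u_n\}\},\qquad n\ge2, \tag{7}$$

and $C_1=C_2$. Each $C_n$ is the inverse image of a polytope in $\mathbb R^{\Gamma_n}$, so it is a polyhedron. The sequence $(C_n)$ depends continuously on the play.

**Lemma 3.** *Suppose that a play has exactly one branch, and that along this branch $u_j$ converges in norm to a point $x\in X$. Then $\bigcap C_n=\{x\}$.*

**Proof.** Let $i$ be the last node of the branch with $i\le n$. By (6), $p_n(x-u_i)\le2^{1-n}$, so $x\in C_n$.

Put $\Gamma=\bigcup\Gamma_n$, and let $T:X^{**}\to\mathbb R^\Gamma$ be the evaluation map. The space $\mathbb R^\Gamma$ is metrizable. We claim that $K=\{Tx\}\cup\{Tu_j:j\ge1\}$ is compact. Let $J$ be an infinite set of nodes, and let $J'$ consist of these nodes and their ancestors.

If some node $i$ has infinitely many children in $J'$, choose for each of them an element of $J$ equal to it or descending from it. By (6) the corresponding points $Tu_j$ converge to $Tu_i$.

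Otherwise König's lemma shows that $J'$ contains the branch $i_1<i_2<\cdots$. Choose $j_s\in J$ equal to $i_s$ or descending from it. Then $p_{i_s}(u_{j_s}-u_{i_s})<2^{1-i_s}$, so $Tu_{j_s}\to Tx$. This proves the claim.

Now let $z\in\bigcap C_n$. By (7), $Tz$ lies in the closed convex hull of $K$. Hence it is the barycenter of a probability measure on $K$. Since $K$ is countable, $Tz=Tw$, where

$$w=\lambda x+\sum_j\lambda_ju_j,\qquad\lambda,\lambda_j\ge0,\qquad\lambda+\sum_j\lambda_j=1 .$$

The series converges in norm. By (4), $T$ is injective on the norm closed span of $X$ and the $u_j$. So $z=w$. By (5), $d(u_j)\le c_n/n$ for $j>n\ge2$, and therefore

$$0=d(w)\ge c_n\sum_{j\le n}\lambda_j-\frac{c_n}{n}.$$

Dividing by $c_n$ and letting $n\to\infty$, we see that all $\lambda_j$ vanish. Thus $z=x$. ∎

**8.** We now adapt Steel's method ⁽¹¹⁾. A **labelling** of a position or a play assigns to each node $j$ a label $h(j)$. This is either a countable ordinal or the symbol $\infty$, which exceeds all ordinals. We require that $h(1)>0$ and that

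$$h(j)<h(\pi(j))\quad\text{whenever }h(\pi(j))\ne\infty .$$

All nodes of a branch must therefore have label $\infty$. An extension of a labelled position keeps its points, parents and labels. Proper extensions always exist, since we can add a child of node 1 with label 0.

Let $D$ be a set of labelled positions. It is **dense** if every labelled position has an extension in $D$, possibly itself. It is **$\alpha$-invariant** if membership of a labelled position $(\sigma,h)$ in $D$ depends only on $\sigma$ and the function $\min(h,\alpha)$. This property persists when $\alpha$ increases. A labelled play **meets** $D$ if one of its initial segments belongs to $D$.

**Lemma 4.** *For every Borel set $B$ of plays there are a countable ordinal $\alpha$, two $\alpha$-invariant sets $B^+,B^-$ closed under extension, and a countable family $\mathcal D$ of dense $\alpha$-invariant sets with $B^+\cup B^-\in\mathcal D$, which have the following property. If a labelled play meets all members of $\mathcal D$, then the underlying play lies in $B$ when it meets $B^+$, and outside $B$ when it meets $B^-$.*

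**Proof.** Suppose first that membership in $B$ is determined by the first $n$ terms. Divide the labelled positions of length at least $n$ into $B^+$ and $B^-$ accordingly, and take $\alpha=0$ and $\mathcal D=\{B^+\cup B^-\}$. Every open set is a countable union of sets $B$ of this kind. For complements we interchange $B^+$ and $B^-$. It remains to treat countable unions.

Let $B=\bigcup B_k$, with data $\alpha_k,B_k^\pm,\mathcal D_k$. Put $\beta=\sup\alpha_k$ and $\alpha=\beta+\omega$. Let $B^+=\bigcup B_k^+$, and let $B^-$ consist of the labelled positions with no extension in $B^+$. Both sets are closed under extension, and their union is dense. Let $\mathcal D$ consist of this union and the members of all the $\mathcal D_k$.

Consider a labelled play that meets all members of $\mathcal D$. If it meets $B^+$, it lies in some $B_k$. If it meets $B^-$, it meets no $B_k^+$. It then meets every $B_k^-$, and so lies outside $B$.

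The set $B^+$ is $\beta$-invariant. To see that $B^-$ is $\alpha$-invariant, let $h,h'$ be labellings of $\sigma$ with $\min(h,\alpha)=\min(h',\alpha)$. Suppose that $(\sigma,h)$ has an extension $(\sigma_1,h_1)\in B^+$ of length $m$. Choose an integer $N$ such that $\beta+N$ exceeds all values of $h_1$ that are below $\alpha$. Extend $h'$ to the new nodes by

$$h_1'(j)=\begin{cases}h_1(j),&h_1(j)<\alpha,\\ \beta+(N+m-j),&h_1(j)\ge\alpha.\end{cases}$$

We check that this is a labelling. Let $j$ be a new node with parent $i$. If $h_1(i)<\alpha$, then $h_1'$ agrees with $h_1$ at both nodes. If $h_1(i)\ge\alpha$ and $i$ is old, then $h_1'(i)\ge\alpha>h_1'(j)$. If $h_1(i)\ge\alpha$ and $i$ is new, then $h_1'(i)=\beta+(N+m-i)>h_1'(j)$.

Since $\min(h_1',\beta)=\min(h_1,\beta)$, the extension $(\sigma_1,h_1')$ of $(\sigma,h')$ lies in $B^+$. Thus $B^-$ is $\alpha$-invariant. ∎

**9.** Call a labelled position $q$ of length $n$ **pointed, with tip $i$**, if the nodes labelled $\infty$ are exactly $i$ and its ancestors. For such $q$ put

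$$V(q)=\{w\in X^{**}:\ p_n(w-u_i)<2^{-n}\}.$$

This is a weak* open neighborhood of $u_i$.

Given a countable ordinal $\alpha$, any labelled position of length $n$ with $h(i)=\infty$ can be **trimmed at $i$**, as follows. Take a countable ordinal $\gamma$ greater than $\alpha$ and all the ordinal labels. At each node $j$ labelled $\infty$, other than $i$ and its ancestors, replace the label by $\gamma+(n-j)$. The result is a pointed labelled position with tip $i$, and $\min(h,\alpha)$ is unchanged.

**Lemma 5.** *Let $D_1,D_2,\dots$ be dense $\alpha$-invariant sets, and let $q_0$ be pointed. For every $x\in R\cap V(q_0)$ outside a certain small set, there is a labelled play that extends $q_0$, meets every $D_k$, and satisfies $\bigcap C_n=\{x\}$.*

**Proof.** We describe step $k$. Let $q$ be pointed, with length $n$, tip $i$ and set of points $S$. By separability, $R\cap V(q)$ is covered by countably many closed balls $Q$ of $X^{**}$ that have centers in $R$, lie in $V(q)$, and have radii less than $\min\{1/k,c_n/n\}$.

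Fix such a ball $Q$. Each $u\in Q\setminus N(S)$ may be added to $q$ as $u_{n+1}$, with parent $i$ and label $\infty$. Indeed, (5) holds and $S\cup\{u\}$ is admissible. Extend the result to a member of $D_k$, and then trim at $n+1$. Trimming changes no label of $q$. We obtain a pointed extension $q_u\in D_k$ of $q$ with $u\in V(q_u)$. The set

$$Q\setminus\bigcup_{u\in Q\setminus N(S)}V(q_u)$$

is weak* compact and lies in $N(S)$, so it is small. By (L), countably many of the sets $V(q_u)$ cover the rest of $Q\cap X$.

Doing this for each ball gives a small exceptional set and a countable family of pointed extensions of $q$. All of them lie in $D_k$ and have as tip the child $n+1$ of $i$. Each nonexceptional $x\in R\cap V(q)$ lies in $V(q')$ for some member $q'$ whose tip carries a point within distance $2/k$ of $x$.

Apply step 1 to $q_0$, step 2 to every position produced by step 1, and so on. Only countably many positions occur, so the union of all exceptional sets is small. For $x\in R\cap V(q_0)$ outside this union we can choose successive extensions $q_k\in D_k$ with $x\in V(q_k)$, such that the points at their tips converge to $x$ in norm.

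The union of the $q_k$ is a labelled play. Its nodes labelled $\infty$ form a single branch through the tips, so it has no other branch. Lemma 3 applies. ∎

**Proof of Theorem 2.** Choose $g\in X^*$ and $t\in\mathbb R$ with $v_1(g)>t>v_2(g)$. By hypothesis, $\{C\in\mathcal S(R):g(x_C)>t\}$ is the trace on $\mathcal S(R)$ of a Borel set of sequences of polyhedra. Let $B$ be the inverse image of that Borel set under (7). Then $B$ is a Borel set of plays, and

$$\text{a play with }\textstyle\bigcap C_n=\{x\},\ x\in R,\text{ belongs to }B\text{ if and only if }g(x)>t. \tag{8}$$

Take $\alpha$, $B^\pm$ and $\mathcal D$ from Lemma 4. Label both nodes of the position $(v_1,v_2)$ by $\infty$, and extend it to some $q\in B^+\cup B^-$.

Suppose that $q\in B^+$. Trimming at node 2 gives a pointed $q_0\in B^+$. The set $V(q_0)\cap\{w:w(g)<t\}$ is a weak* neighborhood of $v_2$. By Lemma 2, its intersection with $R$ is not small. Lemma 5 therefore gives $x\in R$ with $g(x)<t$, and a labelled play with solution $x$ that meets $B^+$ and every member of $\mathcal D$. This play lies in $B$, contrary to (8).

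If $q\in B^-$, trim at node 1 instead. The same argument gives a play outside $B$ whose solution $x\in R$ has $g(x)>t$, again contrary to (8). This proves Theorem 2, and with it Theorem 1. ∎

**10. Proof of Theorem 3.** Suppose that $R\subset\bigcup K_j$ with $K_j$ compact. Take the least $j$ for which $K_j$ meets $\{\widetilde F\le\inf\widetilde F+2\delta\}$, and any point of the intersection. For a fixed $F$, these points stay in one compact set and satisfy $F\le\min F+4\delta$. So they converge to the unique minimizer. This is Tikhonov's argument, and it gives c) ⇒ a). The implication a) ⇒ b) is proved as in Sec. 4, with bounded Lipschitz functions in place of $g$.

Assume b). Let $L$ be the space of bounded Lipschitz functions on $Z$, normed by the larger of the supremum norm and the Lipschitz constant. Let $e(z)\in L^*$ be evaluation at $z$, and let $X=M$ be the closed span of $e(Z)$. This space is separable, and $e$ is injective and 1-Lipschitz.

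The map $F\mapsto F\circ e$ sends $\mathcal F(e(R))$ continuously into the class of Theorem 3. So condition c) of Theorem 1 holds for $e(R)$, and $e(R)$ is covered by weakly compact sets $K_j$, $j\ge1$.

Each $e^{-1}(K_j)$ is closed. If it were not totally bounded, it would contain a uniformly separated sequence. On any subsequence of it, some function in $L$ takes the values 0 and 1 alternately. The image of the sequence would then have no weakly convergent subsequence, contrary to the Eberlein–Šmulian theorem. Thus each $e^{-1}(K_j)$ is compact. ∎

**11.** We conclude with consequences of Theorem 1 and two examples.

**Corollary 1.** *Let $X$ be separable and let $\mathcal A$ be any rule. Let $R(\mathcal A)$ be the set of $x\in M$ such that $\mathcal A$ is a regularizing algorithm for $\mathcal F(\{x\})$. Then there is an embedded $E$-space in which the least-norm method regularizes $\mathcal F(R(\mathcal A))$. If $X$ is not reflexive, $R(\mathcal A)$ is of first category in $X$.*

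**Proof.** Apply Theorem 1 to $R(\mathcal A)$. In a nonreflexive space, weakly compact sets are nowhere dense. ∎

**Corollary 2.** *Let $X$ be separable and $M=X$.*

*a) If $Y$ is a Banach space embedded in $X$, then $\mathcal F(Y)$ has a regularizing algorithm if and only if the embedding is weakly compact.*

*b) If $X=L_1[0,1]$, then $\mathcal F(R)$ has a regularizing algorithm if and only if $R$ lies in an Orlicz space $L^\varphi$ with $\varphi(t)/t\to\infty$ as $t\to\infty$.*

**Proof.** For a), if countably many weakly compact subsets of $X$ cover $Y$, then one of them contains a ball of $Y$, by Baire's theorem. The converse is immediate.

For b), Sec. 4 shows that condition d) holds exactly when $R$ is covered by the multiples of one weakly compact set. Now use the Dunford–Pettis and de la Vallée Poussin criteria. They say that a set in $L_1[0,1]$ is relatively weakly compact exactly when $\int\varphi(|x|)$ is bounded on it for some superlinear Young function $\varphi$. ∎

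For $Y=X$, the condition in a) is reflexivity. In $C[0,1]$, it is enough to know that the solution is Hölder continuous. It is not enough to know that it is absolutely continuous, because the functions $t^n$ are bounded in $W^{1,1}$ and have no weakly convergent subsequence in $C[0,1]$.

*The $E$-spaces in Theorem 1 cannot be replaced by uniformly convex spaces.* Take the compact set $R=\{x\in c_0:|x_i|\le1/\log(i+1)\text{ for all }i\}$, and suppose that it lies in an embedded uniformly convex space $E$. Closed balls of $E$ are weakly compact, hence closed in $c_0$. By Baire's theorem and the convexity of $R$, one of them contains a homothetic copy of $R$. So $R$ is bounded in $E$.

The coordinate functionals $f_i$ are bounded in $E^*$, and it follows that for some $c>0$

$$\Big\|\sum_{i\le n}\pm f_i\Big\|_{E^*}\ge \frac{cn}{\log(n+1)}$$

for all $n$ and all signs. This is impossible, since the dual of a uniformly convex space has Rademacher type greater than 1 ⁽¹⁷⁾.

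*Separability cannot be omitted from Theorem 2.* We use a family of sets due to Talagrand ⁽¹⁸⁾. Call $A\subset\mathbb N^{\mathbb N}$ a fan if, for some $n$, its members agree before coordinate $n$ and are pairwise different at coordinate $n$. Let $X$ be the completion of the finitely supported functions on $\mathbb N^{\mathbb N}$ in the norm $\sup_A\sum_{s\in A}|x(s)|$, where $A$ runs over all fans. Let $R$ consist of 0 and the unit vectors $e_s$.

In any countable cover of $\mathbb N^{\mathbb N}$, some member is somewhere dense and so contains an infinite fan. The corresponding vectors are isometrically equivalent to the unit basis of $\ell_1$. Hence $R$ has no countable weakly compact cover.

On the other hand, every uncountable subset of $\mathbb N^{\mathbb N}$ contains a convergent sequence $(s_k)$ whose terms first differ from the limit at strictly increasing coordinates. A fan contains at most two of these terms, so $\|\sum_{k\le m}e_{s_k}\|\le2$ for all $m$. Each continuous linear functional therefore vanishes on all but countably many $e_s$. Consequently a polyhedron that omits 0 contains only countably many points of $R$.

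Given $C\in\mathcal S(R)$, report 0 as long as it belongs to all the polyhedra seen so far. If some $C_m$ is the first to omit 0, enumerate $R\cap C_m$, and from then on report its first element not yet excluded. The reports are eventually equal to $x_C$, so $C\mapsto x_C$ is Borel.

## CITED LITERATURE

¹ A. N. Tikhonov, Zh. Vychisl. Mat. Mat. Fiz., **6**, No. 4, 631 (1966).

² V. F. Sholokhovich, *Unstable extremal problems and geometric properties of Banach spaces*, Dokl. Akad. Nauk SSSR (1970); English translation, SovietRxiv ru-197001.28327.

³ M. Benning, M. Burger, Acta Numerica, **27**, 1 (2018); arXiv:1801.09922.

⁴ V. A. Vinokurov, Zh. Vychisl. Mat. Mat. Fiz., **11**, No. 5, 1097 (1971).

⁵ V. A. Vinokurov, Yu. I. Petunin, A. N. Plichko, Dokl. Akad. Nauk SSSR, **220**, No. 3, 509 (1975).

⁶ W. J. Davis, J. Lindenstrauss, Proc. Amer. Math. Soc., **31**, 109 (1972).

⁷ R. Kaufman, Fund. Math., **139**, 215 (1991).

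⁸ J. Ben-Artzi, M. J. Colbrook, A. C. Hansen, O. Nevanlinna, M. Seidel, arXiv:1508.03280.

⁹ A. S. Kechris, Trans. Amer. Math. Soc., **229**, 191 (1977); J. Saint Raymond, C. R. Acad. Sci. Paris, Sér. A, **281**, 85 (1975).

¹⁰ S. Solecki, J. Symbolic Logic, **59**, 1022 (1994).

¹¹ J. R. Steel, Ann. Math. Logic, **15**, 55 (1978).

¹² M. Scheepers, Proc. Amer. Math. Soc., **123**, 3483 (1995).

¹³ Ky Fan, I. Glicksberg, Duke Math. J., **25**, 553 (1958).

¹⁴ W. J. Davis, T. Figiel, W. B. Johnson, A. Pełczyński, J. Funct. Anal., **17**, 311 (1974).

¹⁵ S. L. Troyanski, Studia Math., **37**, 173 (1971).

¹⁶ J. E. Kelley, J. Soc. Indust. Appl. Math., **8**, 703 (1960).

¹⁷ G. Pisier, Israel J. Math., **20**, 326 (1975).

¹⁸ M. Talagrand, Ann. of Math., **110**, 407 (1979).
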